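\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Restricted Isometry for the Heat Kernel and the Price of Local Privacy for Physical Sensor Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $k$ point sources, which may be arbitrarily close together, from noisy samples of their heat field in a $d$-dimensional cube. We show that $O(k\log^{d+3}k)$ random sensors preserve, up to a factor close to one, the $L^2$ distance between the field of any $k$ sources and the field of any other nonnegative source. Basis Pursuit Denoising therefore recovers the field with absolute constants. We then solve the cloaking problem of Gilbert and McMillan on the cube. Among all sensor networks and all non-interactive local randomisers that hide displacements of size $\alpha$ with privacy parameter $\epsilon$, the best possible error in the Earth Mover Distance has order
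\[
\min\Big\{(\alpha/\epsilon)^{1/(2k-1)},\ \frac{\log\log(\epsilon/\alpha)}{\log(\epsilon/\alpha)}\Big\}.
\]
The implied constants depend on the dimension and the diffusion time, but not on $k$.
\end{abstract}

\section{Introduction}

Picture two candles in a cold room, and slide them towards each other. Long before they touch, the thermometers in the room can no longer tell the pair from a single larger flame. Gilbert and McMillan \cite{GM} proposed turning this loss of resolution into a privacy guarantee, which they called \textbf{computational cloaking}. Each sensor perturbs its own reading. The exact positions of the sources should then be hidden, while an analyst can still find out roughly where they are.

Their work leaves two questions open. The first is why sparse recovery works at all for diffusion. The usual explanation, the restricted isometry property, fails badly because nearby sources produce nearly identical readings. The second is how much accuracy privacy costs. Their upper bound is one-dimensional, needs well separated sources, and does not tend to zero with the noise.

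We answer both questions in every dimension, with no separation assumption. Heat sensors \emph{do} form a restricted isometry once distances are measured between fields. For the purpose of finding $k$ sources, slightly more than $k$ thermometers are as stable as a thermometer at every point. We also find the cost of local privacy up to a constant factor, for all $k$ at once.

\subsection{Source Localization}

Let $\Omega=[-1,1]^d$, let $T>0$ be the diffusion time, and let $g(x)=(4\pi T)^{-d/2}e^{-|x|^2/4T}$. A finite signed measure $h$ on $\Omega$ generates the field
\[
u_h(s)=\int g(s-x)\,dh(x).
\]
A sensor at $s_j\in\Omega$ reads $y_j=u_f(s_j)$, where $f$ is the true source. We write $\cS_k$ for the probability measures on $\Omega$ supported on at most $k$ points, and $\cS_\infty$ for all probability measures on $\Omega$. A convex program need not return a sparse answer, so its error lies in the larger set
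\[
\cD_k=\{\nu-\mu:\ \nu,\mu\text{ finite nonnegative measures on }\Omega,\ |\mathrm{supp}\,\mu|\le k\}.
\]

\begin{defn}
The Earth Mover Distance between $\mu,\nu\in\cS_\infty$ is
\[
\EMD(\mu,\nu)=\sup\Big\{\int\phi\,d(\nu-\mu):\ \phi\text{ is $1$-Lipschitz}\Big\}.
\]
By duality, this is the least cost of transporting $\mu$ to $\nu$.
\end{defn}

The norms $\|u\|_2$ and $\|u\|_\infty$ are always taken over $\Omega$. Positive constants $C,c$ depend only on $d$, and $C_T,c_T$ depend only on $d$ and $T$. They may change from line to line, and \emph{none of them depends on $k$}. We put $K=k+1+1/T$.

\subsection{Differential Privacy}

A \emph{local mechanism} consists of sensors $s_1,\dots,s_m\in\Omega$ and randomised maps $\cA_1,\dots,\cA_m$ from $\R$ to standard Borel spaces. Sensor $j$ publishes $\cA_j(y_j)$, independently of the others. Let $P_f$ be the joint law of the messages when the source is $f$.

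\begin{defn}[\cite{DMNS,GM}]
Sources $f,f'\in\cS_\infty$ are $\alpha$-neighbours if $\EMD(f,f')\le\alpha$. A local mechanism is $(\epsilon,\delta)$-differentially private if $P_f(E)\le e^\epsilon P_{f'}(E)+\delta$ for all $\alpha$-neighbours $f,f'$ and all events $E$.
\end{defn}

We protect the whole list of messages, as the mechanism in \cite{GM} does. Protecting each message separately would let an analyst with many sensors average the noise away.

\subsection{The Cloaking Problem Precisely}

The best accuracy compatible with local privacy is
\[
\mathcal{R}_k(\alpha,\epsilon,\delta)=\inf\ \sup_{f\in\cS_k}\ \E\,\EMD(f,\hat f).
\]
The infimum is over the number and positions of the sensors, all $(\epsilon,\delta)$-differentially private local mechanisms, and all estimators $\hat f\in\cS_\infty$ computed from the messages. We prove three theorems.
\begin{enumerate}
\item (Sensing) A near-linear number of random sensors preserves $\|u_h\|_2^2$ up to a factor $1\pm\eta$, simultaneously for all $h\in\cD_k$ (Theorem \ref{rip}).
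\item (Utility) The field determines the source in the EMD with sharp H\"older exponents and with constants independent of $k$ (Theorem \ref{stable}).
\item (Privacy) $\mathcal{R}_k$ has the order stated in the abstract (Theorem \ref{minimax}).
\end{enumerate}
We do not treat interactive protocols or diffusion on general graphs, and we do not optimise the dependence on $T$ in the last two theorems.

\subsection{Related Work}

Li, Osher and Tsai \cite{LOT} introduced $\ell_1$ minimisation for heat sources and analysed a single source. Guarantees for several separated sources appear in \cite{GM,BF,FH}. Separation is also assumed in the general theory of random off-the-grid measurements \cite{PKP}. For nonnegative sources it was removed on the line in \cite{SRR,ETTTT}, in the plane by Eftekhari, Bendory and Tang \cite{EBT}, and in all dimensions by Kurmanbek and Robeva \cite{KR}. The last two papers are the closest to Theorem \ref{rip}. They use a grid of at least $(2k+1)^d$ sensors, and their noise bounds have constants that depend on the source and on a separation parameter. Theorem \ref{rip} uses fewer sensors when $d\ge2$ and $k$ is large, but its main point is that sampling loses only a factor $1\pm\eta$, whatever $k$ and the sources are.

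The proof borrows several ideas. Trace norms of Hankel matrices were used for spectral compressed sensing in \cite{CC,CQXY}, and their link with Fourier summability is classical \cite{Peller}. Chen and Price \cite{CP} sampled more densely near the boundary in order to handle unseparated sparse exponential sums in one variable. We use the random sampling theorem of \cite{BDJR}, which descends from \cite{RV}. Bounds on the $\ell_1/\ell_2$ ratio of Fourier coefficients are combined with results of \cite{BDJR} in \cite{AHIMP}. Our new ingredient is Lemma \ref{wiener}, which bounds such a ratio on the whole infinite-dimensional set $\cD_k$.

The exponent $1/(2k-1)$ is familiar from super-resolution \cite{BGY} and from mixture estimation \cite{HK,WY,DWYZ}, where the upper and lower bounds differ by factors depending on $k$. Our use of Newton interpolation follows Wu and Yang \cite{WY}, who also obtain a $\log\log/\log$ rate for general mixing distributions. Wavelet expansions were applied to the EMD in \cite{SJ}. We localise the expansion near the sources, and this is what removes the dependence on $k$.

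Minimax theory for local privacy was developed in \cite{DJW} for independent samples, and metric privacy with a trusted curator is studied in \cite{BSV}. Here all the sensors observe one shared secret, and the lower bound needs a different argument (Proposition \ref{hide}).

\section{Privacy of Measurements and Ill-conditioning}

Throughout, $r=\alpha/\epsilon$, and $L_g$ is the Lipschitz constant of $g$.

\subsection{The Private Algorithm}

\begin{prop}\label{laplace}
For any $m$ sensors, publishing $\tilde y_j=y_j+\xi_j$, where the $\xi_j$ are independent Laplace variables of scale $\sigma=mL_gr$, is $(\epsilon,0)$-differentially private.
\end{prop}

\begin{proof}
Between $\alpha$-neighbours each reading changes by at most $L_g\alpha$. The $\ell_1$ sensitivity is therefore at most $mL_g\alpha$, and this is the Laplace mechanism of \cite{DMNS}.
\end{proof}

\subsection{What Every Private Algorithm Must Hide}

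Privacy only asks us to confuse sources that are close in the EMD. We now show that a local mechanism also confuses sources whose \emph{fields} are close, however many sensors it has and however they encode their readings. Since diffusion is ill-conditioned, this is a much larger set of pairs.

Let $\aff(P,Q)=\int\sqrt{dP\,dQ}$. We use three standard facts: $\aff$ is multiplicative over products, $H=\sqrt{1-\aff}$ is a metric, and $\aff^2/2\le1-\TV\le\aff$.

\begin{prop}\label{hide}
There are $R_0,c_0\in(0,1]$, depending only on $d$ and $T$, with the following property. Let $\epsilon\le1$, $\delta\le\epsilon/10$ and $r\le1$. If $\mu,\nu\in\cS_\infty$ are supported in $\{|x|\le R_0\}$ and $\|u_\mu-u_\nu\|_\infty\le c_0r$, then every $(\epsilon,\delta)$-differentially private local mechanism has $\TV(P_\mu,P_\nu)\le1-c_0$.
\end{prop}

\begin{proof}
Let $n=\lfloor1/\epsilon\rfloor$, so that $n\alpha\ge r/2$. If $\EMD(f,f')\le r/2$, linear interpolation joins $f$ to $f'$ in $n$ steps between $\alpha$-neighbours. Hence
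\begin{equation}\label{group}
P_{f'}(E)\ge e^{-n\epsilon}P_f(E)-n\delta\ge P_f(E)/e-1/10
\end{equation}
for every event $E$. In particular $1-\TV(P_f,P_{f'})\ge1/6$. Write $H_j(y,z)$ for the distance $H$ between the laws of $\cA_j(y)$ and $\cA_j(z)$. Multiplicativity gives
\begin{equation}\label{budget}
\sum_jH_j^2\big(u_f(s_j),u_{f'}(s_j)\big)\le\log6\qquad\text{whenever }\EMD(f,f')\le r/2.
\end{equation}

Let $e_1$ be the first coordinate vector, and choose $a_j\in\{e_1,-e_1\}$ with $s_j\cdot a_j\le0$. Then
\[
g(s_j)-g(s_j-a_j)\ge(1-e^{-1/4T})\min_\Omega g=:2c_1.
\]
Take $R_0=\min\{1,c_1/L_g\}$, and put $y_j=u_\mu(s_j)$ and $y_j'=u_\nu(s_j)$. Both readings are within $c_1$ of $g(s_j)$.

For $a=\pm e_1$ and $0\le t\le t_0:=r/4$, the source $(1-t)\mu+t\delta_a$ is within $r/2$ of $\mu$. If $a=a_j$, its reading at sensor $j$ is $y_j-t\gamma_j$ for some $\gamma_j\in[c_1,g(0)]$. Apply \eqref{budget} for both values of $a$ and average over $t$. After the change of variables $z=y_j-t\gamma_j$ we obtain
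\begin{equation}\label{avg}
\sum_j\frac1{t_0}\int_{y_j-c_1t_0}^{y_j}H_j^2(y_j,z)\,dz\le2g(0)\log6.
\end{equation}
The same holds with $y_j'$ in place of $y_j$.

If $c_0\le c_1/8$, then $[y_j-c_1t_0,y_j]$ and $[y_j'-c_1t_0,y_j']$ share an interval $I_j$ of length $c_1t_0/2$. Average the inequality $H_j^2(y_j,y_j')\le2H_j^2(y_j,z)+2H_j^2(y_j',z)$ over $z\in I_j$ and use \eqref{avg}. This gives $\sum_jH_j^2(y_j,y_j')\le C_T$.

Any $z\in I_j$ is the reading of a source within $r/2$ of $\mu$, and also of a source within $r/2$ of $\nu$. So \eqref{group}, applied to message $j$ alone, gives
\[
\mathbb{P}(\cA_j(y_j)\in E)+\mathbb{P}(\cA_j(y_j')\notin E)\ge1/e-1/5\ge1/6.
\]
Thus $H_j^2(y_j,y_j')\le5/6$ for every $j$. Since $1-x\ge e^{-3x}$ on $[0,5/6]$, we conclude that $\aff(P_\mu,P_\nu)\ge e^{-3C_T}$. The claim follows after decreasing $c_0$.
\end{proof}

\section{Sensor Placement and the Recovery Algorithm}

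\subsection{A Restricted Isometry for Diffusion}

Let $\tau$ be the largest power of two not exceeding $K^{-2d}$. Cut $[-1,1]$ at $0$ and at the points $\pm(1-2^{-i})$ for $1\le i\le\log_2(1/\tau)$. Then bisect each interval repeatedly until its pieces have length at most $\sqrt T$. A \emph{cell} is a product of $d$ of the resulting intervals. There are at most $C(T^{-1/2}+\log K)^d$ cells.

Place $m_0$ independent, uniformly random sensors in each cell $Q$, and give each of them the weight $w_j=|Q|/m_0$. The weights sum to $2^d$. Put $\|y\|_w^2=\sum_jw_jy_j^2$, and write $\|u\|_w$ for this norm of the vector $(u(s_j))_j$.

\begin{thm}\label{rip}
Let $k\ge1$, $T>0$ and $\eta,\beta\in(0,1)$. If
\[
m_0\ge C\eta^{-2}k\big(\log^3(K/\eta)+\log(1/\beta)\big),
\]
then with probability at least $1-\beta$,
\begin{equation}\label{iso}
(1-\eta)\|u_h\|_2^2\le\|u_h\|_w^2\le(1+\eta)\|u_h\|_2^2\qquad\text{for all }h\in\cD_k.
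\end{equation}
\end{thm}

For fixed $T,\eta,\beta$, this is $O(k\log^{d+3}(2k))$ sensors in total. Every signed measure with at most $2k+1$ atoms lies in $\cD_k$ or $-\cD_k$, so \eqref{iso} also covers sparse signed sources. Any $2k$ sensors annihilate some such measure with nonzero field, so the count is optimal in $k$ up to the logarithms.

The theorem holds because, on each cell, $u_h$ behaves like a function with only $O(k)$ Fourier coefficients. This is the content of the next lemma. The rest of the proof is in the Appendix. Write $[F]_Q$ for the root mean square of $F$ over $Q$, and let
\[
\Lambda(y)=\prod_{i=1}^d(1-|y_i|/2),\qquad\chi_n(y)=e^{i\pi n\cdot y/2}\qquad(y\in2\Omega,\ n\in\mathbb{Z}^d).
\]

\begin{lem}\label{wiener}
Let $\nu,\mu$ be compactly supported finite nonnegative measures on $\R^d$ with $|\mathrm{supp}\,\mu|\le k$, and let $F(y)=\int e^{y\cdot x}\,d(\nu-\mu)(x)$. Then the Fourier coefficients $c_n=4^{-d}\int_{2\Omega}\Lambda F\bar\chi_n$ satisfy
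\[
\sum_n|c_n|\le\big(1+2^{1+d/2}\sqrt k\big)\,[F]_{2\Omega}.
\]
\end{lem}

\begin{proof}
Let $G$ be the operator on $L^2(\Omega)$ with kernel $F(a+b)$. With $v_x(a)=e^{a\cdot x}$, we have $G=\int v_x\otimes v_x\,d(\nu-\mu)(x)$. So $G$ is a positive semidefinite trace class operator minus one of rank at most $k$. Write $G=\sum_i\theta_i\,\varphi_i\otimes\varphi_i$ with real orthonormal $\varphi_i$. At most $k$ of the $\theta_i$ are negative, so by Cauchy--Schwarz,
\[
\sum_i|\theta_i|=\mathrm{tr}\,G+2\sum_{\theta_i<0}|\theta_i|\le\mathrm{tr}\,G+2\sqrt k\,\|G\|_{HS}.
\]
The map $(a,b)\mapsto a+b$ sends Lebesgue measure on $\Omega\times\Omega$ to $2^d\Lambda(y)\,dy$. Therefore
\[
\|G\|_{HS}^2=2^d\int_{2\Omega}\Lambda F^2\le8^d[F]_{2\Omega}^2,\qquad\mathrm{tr}\,G=\int_\Omega F(2a)\,da\le2^d[F]_{2\Omega}.
\]
The same change of variables gives
\[
8^dc_n=\int_\Omega\int_\Omega F(a+b)\bar\chi_n(a)\bar\chi_n(b)\,da\,db=\sum_i\theta_i\Big(\int_\Omega\varphi_i\bar\chi_n\Big)^2.
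\]
By Parseval's identity on $2\Omega$, we have $\sum_n|\int_\Omega\varphi_i\bar\chi_n|^2=4^d$ for each $i$. Hence $\sum_n|c_n|\le2^{-d}\sum_i|\theta_i|$, and the lemma follows.
\end{proof}

\subsection{Basis Pursuit Denoising}

Given $\tilde y=(u_f(s_j)+\xi_j)_j$ and a tolerance $\Delta$, Basis Pursuit Denoising (BPD) returns
\[
\hat f\in\arg\min\big\{\nu(\Omega):\ \nu\ge0,\ \|(u_\nu(s_j))_j-\tilde y\|_w\le\Delta\big\}.
\]
The program is not told $k$. The following guarantee holds for every nonnegative source, sparse or not.

\begin{cor}\label{bpd}
Suppose \eqref{iso} holds with $\eta=1/2$. For every finite measure $f\ge0$ on $\Omega$ and every noise vector with $\|\xi\|_w\le\Delta$,
\[
\|u_{\hat f}-u_f\|_2\le3\Delta+3\inf\big\{\|u_f-u_\mu\|_2:\ \mu\ge0,\ \mathrm{supp}\,\mu\subset\Omega,\ |\mathrm{supp}\,\mu|\le k\big\}.
\]
\end{cor}

\begin{proof}
Both $f$ and $\hat f$ are feasible, so $\|u_{\hat f-f}\|_w\le2\Delta$. Fix $\mu$ and let $a=\|u_{f-\mu}\|_2$. Both $\hat f-\mu$ and $f-\mu$ lie in $\cD_k$. Therefore
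\[
\|u_{\hat f-f}\|_2\le a+\sqrt2\,\|u_{\hat f-\mu}\|_w\le a+\sqrt2\big(2\Delta+\sqrt{3/2}\,a\big)\le3\Delta+3a.\qedhere
\]
\end{proof}

\section{Diffusion on the Cube}

We now pass from fields to sources. For $0<\zeta\le e^{-e}$ let
\[
\Psi(\zeta)=\frac{\log\log(1/\zeta)}{\log(1/\zeta)}.
\]

\begin{thm}\label{stable}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] If $\mu\in\cS_k$ and $\nu\ne0$ is a finite nonnegative measure on $\Omega$, then
\[
\EMD\big(\mu,\nu/\nu(\Omega)\big)\le C_T\|u_\nu-u_\mu\|_2^{1/(2k)}.
\]
\item[(b)] If $\mu,\nu\in\cS_k$, then $\EMD(\mu,\nu)\le C_T\|u_\nu-u_\mu\|_2^{1/(2k-1)}$.
\item[(c)] If $\mu,\nu\in\cS_\infty$ and $\|u_\nu-u_\mu\|_\infty\le\zeta\le e^{-e}$, then $\EMD(\mu,\nu)\le C_T\Psi(\zeta)$.
\end{enumerate}
\end{thm}

The proof is in the Appendix. By part (a) and Corollary \ref{bpd}, when $f\in\cS_k$ any nonzero output of BPD is, after normalisation, within $C_T\Delta^{1/(2k)}$ of $f$. With the noise of Proposition \ref{laplace} and $\Delta$ a large constant multiple of $\sigma$, this is at most $C_T\,r^{1/(2k)}$ with probability $0.99$. Restricting the fit to $\cS_k$ gives up convexity but improves the exponent, and the result cannot be improved further.

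\begin{thm}\label{minimax}
Let $0<\epsilon\le1$, $0\le\delta\le\epsilon/10$ and $0<r=\alpha/\epsilon\le e^{-e}$. For every $k\in\{1,2,\dots,\infty\}$,
\[
c_T\min\big\{r^{1/(2k-1)},\Psi(r)\big\}\le\mathcal{R}_k(\alpha,\epsilon,\delta)\le C_T\min\big\{r^{1/(2k-1)},\Psi(r)\big\}.
\]
For finite $k$, the error $C_T\,r^{1/(2k-1)}$ is attained with $\delta=0$ and at most $C_Tk\log^{d+3}(2k)$ sensors.
\end{thm}

For comparison, a trusted curator who knew $f$ could run the exponential mechanism \cite{DR} on an $r$-net of $\cS_k$ and obtain error $O(kr\log(k/r))$. So for one source, local privacy costs only a constant factor over the privacy radius $r$. For two sources, the best local error is already $r^{1/3}$, while the curator's error remains almost linear in $r$.

\begin{proof}[Proof of the upper bound]
All minimisers below are over compact sets and can be chosen measurably.

For finite $k$, fix sensors satisfying \eqref{iso} with $\eta=1/2$ and $m\le C_Tk\log^{d+3}(2k)$. Add noise as in Proposition \ref{laplace}, and let $\hat f\in\cS_k$ minimise the residual in $\|\cdot\|_w$. Then $\|u_{\hat f-f}\|_w\le2\|\xi\|_w$, and so $\|u_{\hat f-f}\|_2\le3\|\xi\|_w$. Also $\E\|\xi\|_w\le C\sigma\le C_Tmr$. Theorem \ref{stable}(b) and Jensen's inequality give
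\[
\E\,\EMD(f,\hat f)\le C_T(C_Tmr)^{1/(2k-1)}\le C_T\,r^{1/(2k-1)},
\]
because $m^{1/(2k-1)}$ is bounded uniformly in $k$.

For the bound $C_T\Psi(r)$ we may assume that $r$ is small, since the EMD never exceeds $2\sqrt d$. Use a regular grid with $\lceil r^{-1/(4d)}\rceil$ sensors along each axis, so that $m\le Cr^{-1/4}$. Add noise as before, and let $\hat f\in\cS_\infty$ minimise the largest residual. We have $\E\sum_j|\xi_j|=m\sigma\le C_Tr^{1/2}$. So $\max_j|\xi_j|\le r^{1/4}$ except with probability $C_Tr^{1/4}$. Since $u_{\hat f-f}$ is $2L_g$-Lipschitz, on this event $\|u_{\hat f-f}\|_\infty\le C_Tr^{1/(4d)}$. By Theorem \ref{stable}(c), the expected error is at most $C_T\Psi(r)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $p\le2k-1$ be an odd positive integer and let $0<b\le1/p$. Put
\[
x_i=(i-p/2)\,b\,e_1,\qquad\pi_i=\binom pie^{|x_i|^2/4T}\qquad(0\le i\le p).
\]
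The reflection $i\mapsto p-i$ shows that the even-indexed and the odd-indexed weights have the same sum $Z$, and $Z\ge2^{p-1}$. Define
\[
\mu=\frac1Z\sum_{i\text{ even}}\pi_i\delta_{x_i},\qquad\nu=\frac1Z\sum_{i\text{ odd}}\pi_i\delta_{x_i}.
\]
Both lie in $\cS_k$. Their supports are a distance $b$ apart, so $\EMD(\mu,\nu)\ge b$. By the binomial theorem,
\[
u_\nu(s)-u_\mu(s)=\frac{g(s)}Z\Big(2\sinh\frac{b\,s\cdot e_1}{4T}\Big)^p,\qquad\text{so}\qquad\|u_\nu-u_\mu\|_\infty\le2g(0)(C_Tb)^p.
\]
Take $b=c_T\min\{r^{1/p},1/p\}$ with $c_T$ small enough. Then $\mu$ and $\nu$ satisfy the hypotheses of Proposition \ref{hide}. For any private local mechanism and any estimator, the triangle inequality gives
\[
\E_\mu\EMD(\mu,\hat f)+\E_\nu\EMD(\nu,\hat f)\ge\EMD(\mu,\nu)\big(1-\TV(P_\mu,P_\nu)\big)\ge c_0b.
\]

It remains to choose $p$. Let $\ell=\log(1/r)\ge e$, and let $p_0$ be the least odd integer that is at least $2\ell/\log\ell$. Then $1/p_0\ge\Psi(r)/3$ and $r^{1/p_0}\ge\ell^{-1/2}\ge\Psi(r)$. With $p=\min\{p_0,2k-1\}$ we get $b\ge c_T\min\{r^{1/(2k-1)},\Psi(r)\}$.
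\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AHIMP} N. Alberti, C. Housholder, A. Iosevich, S. J. Miller and E. A. Palsson. Fourier ratio bounds and sensitivity to sensor placement. arXiv:2611.19755, 2026.

\bibitem{BGY} D. Batenkov, G. Goldman and Y. Yomdin. Super-resolution of near-colliding point sources. \emph{Information and Inference}, 10, 2021.

\bibitem{BF} B. Bernstein and C. Fernandez-Granda. Deconvolution of point sources: a sampling theorem and robustness guarantees. \emph{Comm. Pure Appl. Math.}, 72, 2019.

\bibitem{BSV} M. Boedihardjo, T. Strohmer and R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. \emph{Appl. Comput. Harmon. Anal.}, 53, 2021. arXiv:2005.06994.

\bibitem{CQXY} J.-F. Cai, X. Qu, W. Xu and G.-B. Ye. Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction. \emph{Appl. Comput. Harmon. Anal.}, 41, 2016.

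\bibitem{CP} X. Chen and E. Price. Active regression via linear-sample sparsification. In \emph{COLT}, 2019.

\bibitem{CC} Y. Chen and Y. Chi. Robust spectral compressed sensing via structured matrix completion. \emph{IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem{DL} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{DWYZ} N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51, 2023.

\bibitem{DJW} J. C. Duchi, M. I. Jordan and M. J. Wainwright. Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.}, 113, 2018.

\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{DR} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9, 2014.

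\bibitem{EBT} A. Eftekhari, T. Bendory and G. Tang. Stable super-resolution of images: theoretical study. \emph{Information and Inference}, 10, 2021.

\bibitem{ETTTT} A. Eftekhari, J. Tanner, A. Thompson, B. Toader and H. Tyagi. Sparse non-negative super-resolution: simplified and stabilised. \emph{Appl. Comput. Harmon. Anal.}, 50, 2021.

\bibitem{FH} A. Flinth and A. Hashemi. Thermal source localization through infinite-dimensional compressed sensing. arXiv:1710.02016, 2017.

\bibitem{GM} A. C. Gilbert and A. McMillan. Local differential privacy for physical sensor data and sparse recovery. arXiv:1706.05916, 2017.

\bibitem{HK} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46, 2018.

\bibitem{KR} B. Kurmanbek and E. Robeva. Multivariate super-resolution without separation. arXiv:2210.09979, 2022.

\bibitem{LOT} Y. Li, S. Osher and R. Tsai. Heat source identification based on $\ell_1$ constrained minimization. \emph{Inverse Problems and Imaging}, 2014.

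\bibitem{Meyer} Y. Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.

\bibitem{Peller} V. V. Peller. \emph{Hankel Operators and Their Applications}. Springer, 2003.

\bibitem{PKP} C. Poon, N. Keriven and G. Peyr\'e. The geometry of off-the-grid compressed sensing. \emph{Found. Comput. Math.}, 23, 2023.

\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61, 2008.

\bibitem{SRR} G. Schiebinger, E. Robeva and B. Recht. Superresolution without separation. \emph{Information and Inference}, 7, 2018.

\bibitem{SJ} S. Shirdhonkar and D. W. Jacobs. Approximate earth mover's distance in linear time. In \emph{CVPR}, 2008.

\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.

\end{thebibliography}

\section{Appendix}

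We first bound the growth of the fields $u_h$, and then prove Theorems \ref{rip} and \ref{stable}. Two classical inequalities \cite{DL} will be used. If a polynomial $P$ of degree at most $n$ satisfies $|P|\le1$ on $[-1,1]$, then $|P'|\le n^2$ on $[-1,1]$ (Markov), and
\begin{equation}\label{bernstein}
|P(z)|\le\big(3\max\{1,|z|\}\big)^n\quad\text{for all }z\in\mathbb{C}\qquad\text{(Bernstein).}
\end{equation}

\subsection{Growth of the Fields}

\begin{lem}\label{newton}
Let $\lambda$ be a finite signed measure on $[-R,R]$, and let $F(z)=\int e^{zx}\,d\lambda(x)$. Suppose that either
\begin{enumerate}
\item[(i)] $\lambda$ is nonnegative outside a set of $k$ points, and $p=2k$; or
\item[(ii)] $\lambda$ is supported on a set of $2k$ points, and $p=2k-1$.
\end{enumerate}
Then for all $z\in\mathbb{C}$,
\[
|F(z)|\le e^{C(k+R)}e^{R|\mathrm{Re}\,z|}\max\{1,|z|\}^p\sup_{[-1,1]}|F|.
\]
\end{lem}

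\begin{proof}
In case (i), let $a_1,\dots,a_p$ list each of the $k$ points twice. In case (ii), let them be all but one of the $2k$ points. Put $q_j(x)=\prod_{i\le j}(x-a_i)$. In both cases the measure $q_p\lambda$ has constant sign. Newton's interpolation formula for $\phi(x)=e^{zx}$ is
\[
\phi(x)=\sum_{j=0}^{p-1}\phi[a_1,\dots,a_{j+1}]\,q_j(x)+\phi[a_1,\dots,a_p,x]\,q_p(x).
\]
By the Hermite--Genocchi formula, a divided difference of order $j$ is an average of $\phi^{(j)}/j!$ over points of $[-R,R]$. Its modulus is therefore at most $|z|^je^{R|\mathrm{Re}\,z|}/j!$.

Let $M=\max_{j\le p}|F^{(j)}(0)|/j!$. Since $\int x^i\,d\lambda=F^{(i)}(0)$, for $j\le p$ we have
\[
\Big|\int q_j\,d\lambda\Big|\le\sum_{i=0}^j\binom jiR^{j-i}\,i!\,M\le j!\,e^RM.
\]
Integrate Newton's formula against $\lambda$, using the constant sign of $q_p\lambda$ in the last term. This gives
\begin{equation}\label{growth}
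|F(z)|\le(p+1)e^RM\,e^{R|\mathrm{Re}\,z|}\max\{1,|z|\}^p.
\end{equation}

It remains to bound $M$. Let $B=(p+1)e^{7R}6^p$ and $n=\lceil\log_2(2B)\rceil$, so that $p\le n\le C(k+R)$. Let $P$ be the Taylor polynomial of $F$ of degree $n$. By \eqref{growth} and Cauchy's estimate on $|z|=6$, we have $|F-P|\le BM6^{-n}$ on $[-1,1]$. By \eqref{bernstein} and Cauchy's estimate on $|z|=1$, every coefficient of $P$ has modulus at most $3^n\sup_{[-1,1]}|P|$. Hence
\[
M\le3^n\sup_{[-1,1]}|F|+BM2^{-n}\le3^n\sup_{[-1,1]}|F|+M/2.
\]
Substituting the resulting bound on $M$ into \eqref{growth} finishes the proof.
\end{proof}

For a signed measure $h$ on $\Omega$, let $d\tilde h=e^{-|x|^2/4T}dh$. For $s\in\Omega$ and $z\in\mathbb{C}$, the entire extension of $u_h$ satisfies
\begin{equation}\label{ray}
u_h(zs)=g(0)\,e^{-z^2|s|^2/4T}F_s(z),\qquad F_s(z)=\int e^{z\,s\cdot x/2T}\,d\tilde h(x).
\end{equation}
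In particular, $g(0)\sup_{[-1,1]}|F_s|\le e^{d/4T}\|u_h\|_\infty$.

If $h\in\cD_k$, Lemma \ref{newton} applies with $R=d/2T$ to the image of $\tilde h$ under $x\mapsto s\cdot x/2T$. We use it first for $|z|\le4$, and then for $s=\omega/|\omega|$ and $z=2Ti|\omega|$. The results are
\begin{align}
|u_h(zs)|&\le e^{CK}\|u_h\|_\infty&&(s\in\Omega,\ |z|\le4),\label{disc}\\
\Big|\int e^{i\omega\cdot x}\,d\tilde h(x)\Big|&\le C_T^k(1+|\omega|)^p\|u_h\|_\infty&&(\omega\in\R^d).\label{freq}
\end{align}
Here $p=2k$ in general, and we may take $p=2k-1$ if $h$ is supported on at most $2k$ points.

\begin{lem}\label{markov}
Let $h\in\cD_k$ and $u=u_h$. Then $|u|+K^{-2}|\nabla u|\le C\|u\|_\infty$ on $(1+K^{-2})\Omega$, and $\|u\|_\infty\le CK^d\|u\|_2$.
\end{lem}

\begin{proof}
We may assume $\|u\|_\infty=1$. Write $u=\sum_jU_j$, where $U_j$ is a homogeneous polynomial of degree $j$. By \eqref{disc} and Cauchy's estimate, $|U_j|\le e^{CK}4^{-j}$ on $\Omega$. Markov's inequality in each variable and homogeneity give $|U_j|+|\partial_iU_j|\le(1+j^2)e^{CK}2^{-j}$ on $2\Omega$. So for some $n\le CK$, the tail $\sum_{j>n}U_j$ and its first partial derivatives are bounded by $1$ on $2\Omega$.

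The polynomial $P=\sum_{j\le n}U_j$ therefore satisfies $|P|\le2$ and $|\partial_iP|\le2n^2$ on $\Omega$. By Taylor's formula and repeated use of Markov's inequality, the supremum of a univariate polynomial of degree at most $n$ grows by a factor of at most $e^{n^2/K^2}\le C$ when $[-1,1]$ is dilated by $1+K^{-2}$. Applying this to $t\mapsto P(ts)$ and $t\mapsto(\partial_iP)(ts)$ for $s\in\Omega$ proves the first claim.

It follows that $|u|\ge1/2$ on a subset of $\Omega$ of volume at least $cK^{-2d}$. This proves the second claim.
\end{proof}

\subsection{The Restricted Isometry}

\begin{lem}[{\cite[Theorem 1.1]{BDJR}}]\label{sampling}
There are absolute constants $\kappa_0,C_0,C_1>0$ for which the following holds. Let $X_1,\dots,X_{m_0}$ be independent copies of a random vector $X\in\mathbb{C}^N$ whose coordinates have modulus at most $B$. Let $\mathcal{V}\subset\{v\in\mathbb{C}^N:\|v\|_1\le\sqrt q\}$ and $\kappa\in(0,\kappa_0)$, and suppose that
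\[
m_0\ge C_0B^2\kappa^{-2}q\log(eN)\log^2(qB^2/\kappa).
\]
Then with probability at least $1-2\exp(-\kappa^2m_0/(qB^2))$,
\[
\sup_{v\in\mathcal{V}}\Big|\frac1{m_0}\sum_j|\langle v,X_j\rangle|^2-\E|\langle v,X\rangle|^2\Big|\le C_1\kappa\Big(1+\sup_{v\in\mathcal{V}}\E|\langle v,X\rangle|^2\Big).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{rip}]
Let $\kappa=c\eta$ with $c$ small. We only need to consider $u=u_h$ with $h\in\cD_k$ and $\|u\|_2>0$.

\emph{Step 1: a short Fourier expansion on each cell.} Write a cell as $Q=s_0+D\Omega$, where $D$ is diagonal with entries at most $\min\{1,\sqrt T\}/2$. Its double $Q^*=s_0+2D\Omega$ lies in $(1+\tau)\Omega$. For $y\in2\Omega$ we have
\[
U(y):=u(s_0+Dy)=\gamma(y)F(y),
\]
where
\[
\gamma(y)=e^{-|Dy|^2/4T},\qquad F(y)=\int e^{y\cdot D(x-s_0)/2T}g(s_0-x)\,dh(x).
\]
On $2\Omega$ we have $c\le\gamma\le1$ and $|\nabla\gamma|\le C$. The function $F$ has the form required by Lemma \ref{wiener}. So the Fourier coefficients of $\Lambda F$ have $\ell_1$ norm at most $C\sqrt k\,[u]_{Q^*}$.

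The function $\Lambda F$ vanishes on the boundary of $2\Omega$. By Lemma \ref{markov}, its periodic extension is Lipschitz with constant $CK^{d+2}\|u\|_2$. Its product Fej\'er mean of order $L$, which we write as $\sum_{\|n\|_\infty<L}v_n\chi_n$, is therefore uniformly within $CK^{d+2}L^{-1/2}\|u\|_2$ of it. Taking Fej\'er means does not increase the modulus of any coefficient.

Choose $L=\lceil CK^{2d+4}\kappa^{-2}\rceil$, and define
\[
\tilde U=\frac\gamma\Lambda\sum_nv_n\chi_n\ \text{ on }\Omega,\qquad N_Q^2=[u]_{Q^*}^2+\|u\|_2^2.
\]
Since $\Lambda\ge2^{-d}$ on $\Omega$ and $[u]_Q\le2^{d/2}[u]_{Q^*}$, we have
\begin{equation}\label{short}
\|v\|_1\le C\sqrt k\,N_Q,\qquad\sup_\Omega|U-\tilde U|\le\kappa N_Q,\qquad[\tilde U]_\Omega\le CN_Q.
\end{equation}

\emph{Step 2: sampling within a cell.} Let $Y$ be uniform on $\Omega$, and let $X$ be the vector with coordinates $(\gamma/\Lambda)(Y)\bar\chi_n(Y)$ for $\|n\|_\infty<L$. The law of $X$ does not depend on $h$, its coordinates are bounded by $2^d$, and $|\langle v,X\rangle|=|\tilde U(Y)|$.

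Apply Lemma \ref{sampling} with $q=Ck$ to the set of all vectors $v/N_Q$ that arise from some $h\in\cD_k$. The logarithm of the dimension is at most $C\log(K/\eta)$, and the logarithm of the number of cells is at most $C\log K$. So the assumed bound on $m_0$ meets the hypothesis of the lemma and allows a union bound over the cells. With probability at least $1-\beta$, for every cell and every $h$, the sample mean of $\tilde U^2$ is within $C\kappa N_Q^2$ of its true mean.

On this event, the sample and true root mean squares of $\tilde U$ are both at most $CN_Q$. By \eqref{short}, each changes by at most $\kappa N_Q$ when $\tilde U$ is replaced by $U$. Hence
\begin{equation}\label{cell}
\Big|\frac1{m_0}\sum_{s_j\in Q}u(s_j)^2-[u]_Q^2\Big|\le C\kappa N_Q^2.
\end{equation}

\emph{Step 3: summing over the cells.} Adjacent intervals of the partition have lengths within a factor of two of each other. So almost every point lies in at most $3^d$ of the sets $Q^*$. Multiplying \eqref{cell} by $|Q|$ and summing gives
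\[
\big|\|u\|_w^2-\|u\|_2^2\big|\le C\kappa\int_{(1+\tau)\Omega}u^2.
\]
By Lemma \ref{markov}, the part of this integral outside $\Omega$ is at most $C\tau K^{2d}\|u\|_2^2\le C\|u\|_2^2$. The right side is therefore at most $C\kappa\|u\|_2^2$, which is at most $\eta\|u\|_2^2$ when $c$ is small.
\end{proof}

\subsection{Stability in the Earth Mover Distance}

\begin{proof}[Proof of Theorem \ref{stable}]
Let $h=\nu-\mu$ and $u=u_h$. Put $p=2k$ in part (a) and $p=2k-1$ in part (b). By Lemma \ref{markov}, and since $(CK^d)^{1/p}\le C_T$, it is enough to prove these two parts with $\|u\|_\infty$ in place of $\|u\|_2$. We may assume $\|u\|_\infty\le1$, because the EMD is at most $2\sqrt d$. Then $u_\nu(0)\le g(0)+1$, and so $\nu(\Omega)\le C_T$.

If $p=1$, then $\mu=\delta_x$ and $\nu=\delta_{x'}$. As $g$ is bounded below on $2\Omega$, we have
\[
|\log g(s-x')-\log g(s-x)|\le C_T\|u\|_\infty\qquad(s\in\Omega).
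\]
The difference on the left is affine in $s$ with gradient $(x'-x)/2T$. So $|x-x'|\le C_T\|u\|_\infty$. From now on, $p\ge2$ in parts (a) and (b).

Define
\[
W=\sup\Big\{\Big|\int\phi\,dh\Big|:\ \phi\text{ is $1$-Lipschitz and }|\phi|\le2\sqrt d\text{ on }\Omega\Big\}.
\]
Testing against a constant gives $|\nu(\Omega)-1|\le W/(2\sqrt d)$, and it follows that $\EMD(\mu,\nu/\nu(\Omega))\le2W$. So it suffices to bound $W$.

Fix a test function $\phi$. Extend $\phi(x)e^{|x|^2/4T}$ from $\Omega$ to a $C_T$-Lipschitz function $\tilde\phi$ supported in $2\Omega$. Then $\int\phi\,dh=\int\tilde\phi\,d\tilde h$. Expand $\tilde\phi$ in the Meyer wavelet basis \cite{Meyer}:
\begin{equation}\label{wave}
\tilde\phi(x)=\sum_{j\ge0}\sum_\psi\sum_{n\in\mathbb{Z}^d}a_{j,\psi,n}\,\psi(2^jx-n),\qquad a_{j,\psi,n}=2^{jd}\int\tilde\phi(x)\psi(2^jx-n)\,dx.
\end{equation}
Here $\psi$ ranges over a fixed finite set of real Schwartz functions with compactly supported Fourier transforms. All of them have mean zero except the scaling function, which occurs only for $j=0$. Hence $|a_{j,\psi,n}|\le C_T2^{-j}$. Any collection of terms on level $j$ sums to at most $C_T2^{-j}$ in modulus at every point, and the series converges uniformly. By Fourier inversion,
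\begin{equation}\label{oneterm}
\Big|\int\psi(2^jx-n)\,d\tilde h(x)\Big|\le C\sup_{|\omega|\le C2^j}\Big|\int e^{i\omega\cdot x}\,d\tilde h(x)\Big|.
\end{equation}

\emph{Parts (a) and (b).} Let $S=\mathrm{supp}\,\mu$ and $\rho(x)=\mathrm{dist}(x,S)$. Fix an integer $J\ge0$ and a number $M\ge1$, and put $M_j=M2^{(J-j)/(2d)}$. Let $\phi_0$ be the sum of the terms of \eqref{wave} with $j\le J$ and $\mathrm{dist}(n,2^jS)\le2M_j$. At a point $x$, the discarded terms fall into three groups.
\begin{itemize}
\item The levels $j>J$ contribute at most $C_T2^{-J}$ in total.
\item Suppose $j\le J$ and $2^j\rho(x)\le M_j$. Then every discarded $n$ has $|2^jx-n|>M_j$. By the rapid decay of $\psi$, the level contributes at most $C_T2^{-j}M_j^{-4d}\le C_T2^{-j}2^{-2(J-j)}$. These levels total at most $C_T2^{-J}$.
\item On the remaining levels $2^{-j}<\rho(x)/M$. They total at most $C_T\rho(x)/M$.
\end{itemize}
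Thus $|\tilde\phi-\phi_0|\le C_T(2^{-J}+\rho/M)$, with a constant independent of $M$. We have $|\tilde h|\le\mu+\nu$ and $\int\rho\,d(\mu+\nu)=\int\rho\,dh\le W$. So if $M$ is a large enough constant depending on $d$ and $T$, then
\[
\Big|\int\phi\,dh\Big|\le C_T2^{-J}+\frac W2+\Big|\int\phi_0\,d\tilde h\Big|.
\]

The function $\phi_0$ has at most $CkM_j^d\le C_Tk\,2^{(J-j)/2}$ terms on level $j$. By \eqref{oneterm} and \eqref{freq},
\[
\Big|\int\phi_0\,d\tilde h\Big|\le C_T^k\|u\|_\infty\sum_{j=0}^J2^{(J-j)/2}\,2^{j(p-1)}\le C_T^k\,2^{J(p-1)}\|u\|_\infty,
\]
where the last step uses $p\ge2$. Take the supremum over $\phi$ and absorb $W/2$ into the left side. Since $k\le p$, there is a constant $B$, depending only on $d$ and $T$, such that
\[
W\le C_T2^{-J}\big(1+(B2^J)^p\|u\|_\infty\big)\qquad\text{for all }J\ge0.
\]
Let $t=B\|u\|_\infty^{1/p}$. If $t>1$, the required EMD bound is trivial. If $t=0$, let $J\to\infty$. Otherwise choose $J$ with $t\le2^{-J}<2t$, which gives $W\le C_T\|u\|_\infty^{1/p}$.

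\emph{Part (c).} We may assume that $\zeta$ is small. Then $N=\lfloor1/(2\Psi(\zeta))\rfloor$ is large, and $N^N\le\zeta^{-1/2}$. Let $R=d/2T$ and let $s$ be a unit vector. Let $P$ be the Taylor polynomial of degree $N-1$ of the function $F_s$ in \eqref{ray}. Since $|\tilde h|(\Omega)\le2$,
\[
|F_s(z)-P(z)|\le2e^{R|\mathrm{Re}\,z|}(eR|z|/N)^N.
\]
In particular, $|P|\le C_T(\zeta+(eR/N)^N)$ on $[-1,1]$. Let $c_2=\min\{1/3,1/(6eR)\}$. By \eqref{bernstein}, for imaginary $z$ with $|z|\le c_2N$ we have
\[
|F_s(z)|\le C_T(N^N\zeta+2^{-N})\le C_T2^{-N}.
\]
That is, $|\int e^{i\omega\cdot x}\,d\tilde h|\le C_T2^{-N}$ whenever $|\omega|\le c_2N/2T$.

Let $J$ be the largest level for which the frequencies in \eqref{oneterm} lie in this ball, so that $c_TN\le2^J\le C_TN$. Because $\tilde\phi$ is bounded and supported in $2\Omega$, the coefficients on level $j$ have $\ell_1$ norm at most $C_T2^{jd}$. Splitting \eqref{wave} at level $J$ gives
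\[
W\le C_T2^{-J}+C_T2^{Jd}2^{-N}\le C_T/N\le C_T\Psi(\zeta).\qedhere
\]
\end{proof}

\end{document}
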